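# The Worst-Case Complexity of Gradient Projection with a Quasi-Wolfe Search on Polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quasi-Wolfe search of Ferry, Gill, Wong and Zhang adapts the Wolfe line search to the path obtained by projecting a ray onto a box. Its definition makes sense for any polyhedron. This paper determines the worst-case cost of that extension for the gradient-projection method, i.e., for the steepest-descent direction with no active-set tolerance.

The cost is governed by a constant $\chi\ge1$ that measures the bluntness of the corners of the polyhedron and equals one for a box. For a strongly convex objective with condition number $\kappa$, every sequence of quasi-Wolfe steps converges linearly, at $O(\kappa\chi^2)$ iterations per digit. For fixed search parameters and sufficiently large $\kappa$ and $\chi$, this order is attained on quadratic programs by the procedure of Ferry et al., which tries the nearest kink after the unit step fails the decrease test.

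The examples have $n$ variables, $2n-2$ constraints and $\chi^2$ of order $2^n$. Quasi-Armijo backtracking needs only $O(\kappa)$ iterations per digit on them. A second family, with $\kappa\le2$, requires exponentially many iterations when each step is the first local minimizer along the path.

## 1. Introduction

This paper concerns the choice of step in the gradient-projection method for the linearly constrained problem
$$
\underset{x\in\mathbb R^n}{\text{minimize}}\;\; f(x)\quad\text{subject to}\quad x\in\Omega, \tag{LC}
$$
where $\Omega=\{x: Ax\ge b\}$ is a nonempty polyhedron, $\nabla f$ is Lipschitz continuous with constant $L$, and $f^*=\inf_\Omega f$ is finite. The method, due to Goldstein [10] and Levitin and Polyak [15], computes
$$
x_{k+1}=x_k(\alpha_k),\qquad x_k(\alpha)=P\big(x_k-\alpha\nabla f(x_k)\big), \tag{1.1}
$$
where $x_0\in\Omega$ and $P$ is the Euclidean projection onto $\Omega$. The path $x_k(\alpha)$ is piecewise linear, so the search function $\psi_k(\alpha)=f(x_k(\alpha))$ may have kinks.

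Most step rules make no use of the derivative of $\psi_k$ at the trial step. Examples are the fixed step $1/L$, the backtracking rule of Bertsekas [4] (see also Calamai and Moré [6]), and global minimization of $\psi_k$ (see McCormick and Tapia [17] and Hager and Park [13]). If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, the fixed step gains a digit of accuracy in $O(\kappa)$ iterations, whatever the shape of $\Omega$.

Less is known about rules that test the derivative. One such rule stops at the first local minimizer along the path, as is done for a quadratic model in the method of Byrd et al. [5]. Phelps [18] proves convergence for a rule of this kind on polyhedra with orthogonal constraints and on sets with a smooth boundary. For bound constraints, Ferry, Gill, Wong and Zhang [8] introduce the *quasi-Wolfe* conditions, which apply the strong Wolfe tests to the one-sided derivatives of $\psi_k$. They report that their search performs considerably better than quasi-Armijo backtracking. The conditions do not refer to the bounds, which raises two questions. How well do they work on other polyhedra? Can the advantage over backtracking be reversed?

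The closest lower bounds come from the study of pivoting methods, beginning with Klee and Minty [14]. Exponential bounds are known for Wolfe's minimum-norm-point method (De Loera, Haddock and Rademacher [7]), for active-set methods in convex quadratic maximization (Bach et al. [2]), and for the number of pieces in the solution path of a parametric quadratic program (Gärtner, Jaggi and Maria [9], Mairal and Yu [16]). These results do not apply to (1.1), which is free to pass any number of kinks in one step. Gupta, Mortagy and Pokutta [12] give upper bounds for methods that trace the projected path, and Wu and Xie [19] give upper bounds for backtracking methods with bound constraints. We are not aware of an earlier iteration bound for a Wolfe-type rule along the projected path on a general polyhedron.

### 1.1. Contributions and organization of the paper

There are three results, in which the search parameters are regarded as fixed.

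(i) A *corner constant* $\chi$ is defined for every polyhedron. With arbitrary quasi-Wolfe steps, the iteration (1.1) needs $O(\kappa\chi^2)$ iterations per digit if $f$ is strongly convex. Without convexity, it reduces the norm of the projected gradient to $\tau$ in $O(\chi^2L(f(x_0)-f^*)/\tau^2)$ iterations, apart from a logarithmic term (Theorem 3.1). For a box or a standard simplex, $\chi=1$.

(ii) These orders cannot be improved. For all sufficiently large $n$ and $\kappa$, there is a quadratic program with $n$ variables, $2n-2$ constraints and $\chi^2=\Theta(2^n)$ on which the nearest-kink procedure of [8], started from the unit step, attains them (Theorem 5.1). Quasi-Armijo backtracking needs fewer iterations per digit on this problem by a factor of at least order $2^n$.

(iii) Tightening the derivative test does not remove the exponential behavior. There are quadratic programs with $\kappa\le2$ on which $2^{n-5}$ steps, each to the first local minimizer of $\psi_k$, leave at least a third of the initial error (Theorem 5.2).

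On a box, (1.1) is the steepest-descent member of the active-set class of [8], with the active-set tolerance set to zero. Quasi-Newton directions are not considered here. The lower bounds show what the quasi-Wolfe conditions can guarantee, and are not claimed for every procedure that selects a quasi-Wolfe step.

Section 2 reviews the path and the two searches. The upper bounds are proved in Section 3. Section 4 constructs the polyhedra, and Section 5 derives the lower bounds. Conclusions are given in Section 6.

### 1.2. Notation

The two-norm is denoted by $\|\cdot\|$. The tangent and normal cones of $\Omega$ at $x$ are $T(x)$ and $N(x)$. The subspace $S(x)=T(x)\cap(-T(x))$ is parallel to the smallest face containing $x$. For a face $F$, $\Pi_F$ is the orthogonal projector onto the subspace parallel to $F$. The *projected gradient* $v(x)$ is the projection of $-\nabla f(x)$ onto $T(x)$, and $v_k=v(x_k)$. A point is stationary if and only if $v(x)=0$, in which case the iteration stops. The index $k$ is dropped when a single iteration is discussed.

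## 2. Searches on a Polyhedron

### 2.1. Derivatives of the path

The following facts are standard (see, e.g., [6, 12]).

**Lemma 2.1.** *Let $x\in\Omega$ and $g\in\mathbb R^n$, and let $v$ be the projection of $-g$ onto $T(x)$. For $\alpha>0$, define $x(\alpha)=P(x-\alpha g)$ and $u(\alpha)=(x(\alpha)-x)/\alpha$.*

**(a)** *$g^Tv=-\|v\|^2$, and $-g^Td\le\|v\|\,\|d\|$ for all $d\in T(x)$. If $x+\alpha v\in\Omega$, then $x(\alpha)=x+\alpha v$.*

**(b)** *$-g-u(\alpha)\in N(x(\alpha))$, $\;\|u(\alpha)\|^2\le-g^Tu(\alpha)$, and $\|u(\alpha)\|\le\|v\|\le\|g\|$.*

**(c)** *Apart from finitely many points, $(0,\infty)$ is a finite union of open intervals, on each of which $x(\alpha)$ lies in the relative interior of one face $F$. On such an interval $x'(\alpha)=-\Pi_Fg$. Moreover, $\Pi_F(g+u(\alpha))=0$ for every $\alpha>0$ in its closure.*

*Proof.* The vector $-g-v$ lies in $N(x)$ and is orthogonal to $v$. It is therefore normal to $\Omega$ at every feasible point $x+\alpha v$, and (a) follows.

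The inclusion in (b) is the optimality condition for the projection. Testing it with $x-x(\alpha)$ gives the first inequality, and part (a) gives the others.

The normal cone is a fixed cone $N_F$ on $\operatorname{ri}F$, and $\Pi_FN_F=\{0\}$. The points that project into $\operatorname{ri}F$ form the convex set $\operatorname{ri}F+N_F$, on which $P$ is the projection onto the affine hull of $F$. This fact and the continuity of $u$ give (c). ∎

With $g=\nabla f(x)$, part (a) shows that $\psi'_+(0)=-\|v\|^2$. A *kink step* is an $\alpha>0$ at which $x(\alpha)$ is not differentiable. By part (a), the least kink step is found by a ratio test along $v$.

### 2.2. Quasi-Armijo and quasi-Wolfe steps

Throughout, $0<\eta_A<\tfrac12$ and $\eta_A<\eta_W<1$.

**Definition 2.1** (Ferry et al. [8]). A step $\alpha>0$ is a *quasi-Wolfe step* if

- **(C1)** $\psi(\alpha)\le\psi(0)+\alpha\eta_A\psi'_+(0)$,

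and one or more of the following hold:

- **(C2)** $|\psi'_-(\alpha)|\le\eta_W|\psi'_+(0)|$;
- **(C3)** $|\psi'_+(\alpha)|\le\eta_W|\psi'_+(0)|$;
- **(C4)** $\psi$ is not differentiable at $\alpha$, and $\psi'_-(\alpha)\le0\le\psi'_+(\alpha)$.

In this paper, the *quasi-Armijo step* is the first member of $1,\frac12,\frac14,\dots$ that satisfies (C1).

Let $\omega(\alpha)=\psi(\alpha)-\psi(0)-\alpha\eta_A\psi'_+(0)$, so that (C1) reads $\omega(\alpha)\le0$. At a nonstationary point, $\omega'_+(0)<0$ and $\omega(\alpha)\to\infty$ as $\alpha\to\infty$. As in [8], a minimizer of $\omega$ satisfies (C1) and either (C3) or (C4). Thus a quasi-Wolfe step exists.

**Definition 2.2.** A procedure for computing a quasi-Wolfe step is a *kink-first search* if it has two properties.

- **(K1)** If $\alpha=1$ is a quasi-Wolfe step, then it is accepted.
- **(K2)** If $\alpha=1$ violates (C1), and the least kink step is a quasi-Wolfe step in $(0,1)$, then that kink step is accepted.

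Algorithm 2 of [8], with unit initial step and $\alpha_{\max}>1$, has both properties when its trial steps are chosen as described in [8, Section 3.3]. Indeed, if $\omega(1)>0$, its second stage is entered with $\alpha_{\rm low}=0$ and $\alpha_{\rm high}=1$, and the first trial is the kink step nearest to $\alpha_{\rm low}$.

## 3. Convergence Analysis

### 3.1. The corner constant

**Definition 3.1.** The *corner constant* of $\Omega$ is the least $\chi\ge1$ such that
$$
\operatorname{dist}\big(d,S(x)\big)\le\chi\,\|d+d'\|\quad\text{for all }x\in\Omega\text{ and }d,d'\in T(x). \tag{3.1}
$$

This is the normality constant from the theory of ordered normed spaces, applied to the tangent cones modulo their lineality spaces. A vertex at which the boundary of a polygon turns through an angle $\phi\le\pi/2$ contributes $1/\sin\phi$. Thus $\chi$ is large when some corner is nearly flat.

**Proposition 3.1.** *For every polyhedron, $\chi\le\max\{1,\max_I\|A_I\|\,\|A_I^\dagger\|\}$, where $I$ ranges over the nonempty active sets and $A_I$ contains the corresponding rows of $A$. For a box or the standard simplex, $\chi=1$.*

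*Proof.* If $I$ is the active set at $x$, then $0\le A_Id\le A_I(d+d')$ and $\operatorname{dist}(d,S(x))=\|A_I^\dagger A_Id\|$. This gives the bound.

Let $J$ index the variables that are on a bound. For a box, $\operatorname{dist}(d,S(x))^2=\sum_{i\in J}d_i^2$. For the simplex, the term $(\sum_{i\in J}d_i)^2/(n-|J|)$ is added, and $d_i\ge0$ for $i\in J$. Neither expression decreases when $d$ is replaced by $d+d'$. ∎

### 3.2. Upper bounds on the number of iterations

A quasi-Wolfe step can be arbitrarily short, so the usual lower bound on the step is not available. Instead, we show that a very short step must reduce the projected gradient. The argument refines the monotonicity of residuals that is familiar from the proximal-point method (see Güler [11]).

**Lemma 3.1.** *Let $x$ be nonstationary, and let $x^+=x(\alpha)$. The inequality*
$$
\|v(x^+)\|\le\big(1+2L\alpha-\tfrac12\theta\big)\|v(x)\| \tag{3.2}
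$$
*holds in each of the following cases:*

**(a)** *$\alpha$ is the quasi-Armijo step, $L\ge\frac12$, and $\theta=1-2\eta_A$;*

**(b)** *$\alpha$ is a quasi-Wolfe step, and $\theta=(1-\eta_W)/\chi^2$.*

*Proof.* Write $g=\nabla f(x)$, $g^+=\nabla f(x^+)$ and $v=v(x)$, and define
$$
\bar u=\frac{u(\alpha)}{\|v\|},\quad \bar v=\frac{v(x^+)}{\|v\|},\quad \bar y=\frac{g^+-g}{\|v\|},\quad q=\|\bar v\|,\quad\beta=L\alpha .
$$
Lemma 2.1(b) gives $\|\bar u\|\le1$, and hence $\|\bar y\|\le\beta$. As $-g-u(\alpha)\in N(x^+)$ and $\bar v\in T(x^+)$,
$$
\bar u^T\bar v\ge-\frac{g^T\bar v}{\|v\|}=q^2+\bar y^T\bar v\ge q^2-\beta q. \tag{3.3}
$$
In particular, $q\le\|\bar u\|+\beta$.

**Case (a).** If $\alpha=1$, then $\beta\ge\frac12$ and $q\le1+\beta\le\frac12+2\beta$, which implies (3.2). Otherwise, the step $2\alpha$ violates (C1). The Lipschitz continuity of $\nabla f$ and the bound $\|x(2\alpha)-x\|\le2\alpha\|v\|$ then give
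$$
-g^T\big(x(2\alpha)-x\big)\le2\alpha(\eta_A+\beta)\|v\|^2 .
$$
By Lemma 2.1(c), $-g^Tx(\cdot)$ is nondecreasing. It follows from Lemma 2.1(b) that $\|\bar u\|^2\le2(\eta_A+\beta)$. Therefore
$$
q\le\tfrac12(1+\|\bar u\|^2)+\beta\le\tfrac12+\eta_A+2\beta,
$$
which is (3.2).

**Case (b).** Each of (C2)–(C4) implies that some one-sided derivative of $\psi$ at $\alpha$ is at least $-\eta_W\|v\|^2$. Let $F$ be the face occupied by the path on that side of $\alpha$. By Lemma 2.1(c), the velocity there is $-\Pi_Fg=\Pi_Fu(\alpha)$. The derivative is therefore $\|v\|^2(\bar y^T\Pi_F\bar u-\|\Pi_F\bar u\|^2)$, and so
$$
\|\Pi_F\bar u\|^2\le\eta_W+\beta. \tag{3.4}
$$
As $x^+\in F$, the range of $\Pi_F$ contains $S(x^+)$. Both $-\bar u$ and $\bar v$ lie in $T(x^+)$. From (3.1) and (3.3),
$$
\|\bar u\|^2-\|\Pi_F\bar u\|^2\le\operatorname{dist}\big(\bar u,S(x^+)\big)^2\le\chi^2\|\bar v-\bar u\|^2\le\chi^2\big(\|\bar u\|^2-q^2+2\beta q\big).
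$$
Combining this with (3.4), $\|\bar u\|\le1$ and $\chi\ge1$ gives
$$
\chi^2(q^2-2\beta q)\le\chi^2-1+\eta_W+\beta .
$$
As $\theta\le1$, it follows that $(q-\beta)^2\le1-\theta+\beta+\beta^2\le(1-\tfrac12\theta+\beta)^2$. This implies (3.2). ∎

**Theorem 3.1 (Upper bounds).** *Suppose that all the steps in (1.1) are quasi-Wolfe steps, or that all are quasi-Armijo steps and $L\ge\frac12$. Let $\theta$ be the corresponding constant of Lemma 3.1.*

**(a)** *If $\|v_j\|>\tau>0$ for $j=0,\dots,k$, then*
$$
k\le\frac2\theta\left(\frac{2L\,(f(x_0)-f^*)}{\eta_A\tau^2}+\ln\frac{\|v_0\|}{\tau}\right).
$$

**(b)** *If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then every iterate satisfies*
$$
f(x_k)-f^*\le\frac{\|v_0\|^2}{2\mu}\exp\Big(-\frac{\eta_A\theta}{3\kappa}\,k\Big).
$$

*Proof.* Let $\Sigma_k=\alpha_0+\dots+\alpha_{k-1}$. Lemma 3.1 gives
$$
\|v_k\|\le\|v_0\|\exp\big(2L\Sigma_k-\tfrac12\theta k\big). \tag{3.5}
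$$
Under the hypothesis of (a), condition (C1) implies that $\eta_A\tau^2\Sigma_k\le f(x_0)-f^*$. Substitution in (3.5) proves (a).

For part (b), strong convexity and Lemma 2.1(a) give
$$
f(x)-f^*\le\max_{s\ge0}\big(s\|v(x)\|-\tfrac12\mu s^2\big)=\frac{\|v(x)\|^2}{2\mu}\quad\text{for }x\in\Omega. \tag{3.6}
$$
Let $E_k=f(x_k)-f^*$ and $E=\|v_0\|^2/(2\mu)$. From (C1) and (3.6), $E_{j+1}\le(1-2\eta_A\mu\alpha_j)E_j$. This inequality, (3.5) and (3.6) yield the two bounds
$$
E_k\le E\exp(-2\eta_A\mu\Sigma_k)\quad\text{and}\quad E_k\le E\exp(4L\Sigma_k-\theta k).
$$
Take their geometric mean with weights $2\kappa/(2\kappa+\eta_A)$ and $\eta_A/(2\kappa+\eta_A)$. The terms in $\Sigma_k$ cancel, and $2\kappa+\eta_A\le3\kappa$. ∎

## 4. A Family of Polyhedra

The polyhedra of this section have a nearly flat, two-dimensional floor that is folded into $2^m$ strips. The projected path stays on the floor and is held for a short time at each fold, where the derivative test can be satisfied.

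The constraints are of Klee–Minty type (see [14] and Amenta and Ziegler [1]). Repeated folding is also used by Ben-Tal and Nemirovski [3] to approximate a disc, and by Yarotsky [20] to approximate a parabola. The additional requirement here is a scaling that keeps the path on the floor while $\chi^2$ remains proportional to the number of strips.

### 4.1. Definition of the polyhedra

Let $m\ge4$, $h=2^{1-m}$ and $0<\delta\le\frac12$. Set $\epsilon_0=1$. For $1\le j\le m$, let $\epsilon_j$ be the power of two such that
$$
\tfrac14\delta\,2^{-j}a_j<\epsilon_j^2\le\delta\,2^{-j}a_j,\qquad\text{where } a_j=(\tfrac34)^j+(\tfrac34)^{m-j}.
$$
Define $w=(w_0,\dots,w_m)$ by $w_0=0$ and
$$
W_{m+1}=0,\qquad W_j=2W_{j+1}+6\epsilon_j^2,\qquad w_j=W_j/\epsilon_j\qquad(1\le j\le m). \tag{4.1}
$$
As $\sum_j a_j\le7$, we have $W_j=6\sum_{i\ge j}2^{i-j}\epsilon_i^2\le42\,\delta\,2^{-j}$. The bound $a_j\ge(\frac34)^j$ gives $w_j^2\le4\cdot42^2\delta(\frac23)^j$. The bound $a_j\ge(\frac34)^{m-j}$ gives $\epsilon_j^{-2}\le4\cdot2^m(\frac23)^{m-j}/\delta$. With $a_j\le2$, it follows that
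$$
\sum_{j=1}^m\epsilon_j^2\le2\delta,\qquad\|w\|\le120\sqrt\delta,\qquad\sum_{j=1}^m\epsilon_j^{-2}\le\frac{12\cdot2^m}{\delta}. \tag{4.2}
$$

A point of $\mathbb R^{m+2}$ is written as $x=(\xi,z)$, with $\xi=(\xi_0,\dots,\xi_m)$. The components of other vectors are indexed by $0,\dots,m,z$, and $e_0$ and $e_z$ are the first and last coordinate vectors. Two choices of an affine function $R$ are used:

- the *cylinder*, with $R(z)=1$ and $\rho=0$;
- the *cone*, with $R(z)=\rho z$ and $0<\rho\le1$.

In both cases, $\Omega$ is defined by
$$
|\xi_0|\le R(z),\qquad\frac{\xi_j}{\epsilon_j}\ge\frac{|\xi_{j-1}|}{\epsilon_{j-1}}-2^{-j}R(z)\quad(1\le j\le m). \tag{4.3}
$$
These are two linear inequalities at each of the *levels* $0,\dots,m$.

The *floor* $\Gamma$ is the subset of $\Omega$ on which (4.3) holds with equality at levels $1,\dots,m$. A floor point is determined by $(\xi_0,z)$. By induction on $j$, any two floor points satisfy
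$$
|\xi_j-\xi_j'|\le\epsilon_j\big(|\xi_0-\xi_0'|+(1-2^{-j})|z-z'|\big). \tag{4.4}
$$
If $R(z)>0$, the *position* of a floor point is $t=\xi_0/R(z)\in[-1,1]$. Then $\xi_j=\epsilon_jR(z)s_j(t)$, where $s_0(t)=t$ and $s_j(t)=|s_{j-1}(t)|-2^{-j}$. If $[-1,1]$ is divided into $2^j$ equal intervals, $s_j$ maps each of them affinely onto $[-2^{-j},2^{-j}]$.

Making one constraint active at each level $1,\dots,m$ fixes the signs of $s_0,\dots,s_{m-1}$. It follows that $\Gamma$ is the union of $2^m$ two-dimensional faces of $\Omega$, the *strips*, given by $ih\le t\le(i+1)h$. Their edges, the *creases*, have positions in $h\mathbb Z$. Each strip is parallel to a vector
$$
(1,\pm\epsilon_1,\dots,\pm\epsilon_m,0), \tag{4.5}
$$
and different strips have different sign patterns. The value of $s_m$ alternates between $2^{-m}$ and $-2^{-m}$ on consecutive creases.

**Lemma 4.1.** *The polyhedron (4.3) has $\chi^2\le100\cdot2^m/\delta$.*

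*Proof.* Let $d,d'\in T(x)$ and $y=d+d'$. The linear part $\ell$ of each active constraint satisfies $0\le\ell(d)\le\ell(y)$. Adding a vector of $S(x)$ to $d$ changes neither $\ell(d)$ nor $\operatorname{dist}(d,S(x))$. We use this freedom, with $y$ held fixed, to make $d$ small.

First, we may assume that $|d_z|\le|y_z|$. If $R(z)>0$, then $S(x)$ contains $e_z$ for the cylinder and $x/z$ for the cone, so $d_z$ can be made zero. If $R(z)=0$, both constraints of level zero are active, which forces $d_z\ge0$ and $d'_z\ge0$.

Let $D_j=d_j/\epsilon_j$. An active constraint of level zero gives $|D_0|\le M_0$. An active constraint of level $j\ge1$ gives $|D_j\mp D_{j-1}|\le M_j$, with the sign of that constraint. Here
$$
M_0=|y_0|+2|y_z|,\qquad M_j=\frac{|y_j|}{\epsilon_j}+\frac{|y_{j-1}|}{\epsilon_{j-1}}+2^{1-j}|y_z| .
$$
Let $M=\sum_jM_j$. Split $\{0,\dots,m\}$ into blocks of consecutive indices, with $j-1$ and $j$ in the same block exactly when a constraint of level $j$ is active. Each block falls into one of three cases.

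- It contains $0$, and a constraint of level zero is active. Then $|D_0|\le M_0$.
- It contains $j-1$ and $j$, and both constraints of level $j$ are active. Then $|D_{j-1}|+|D_j|\le M_j$.
- Neither of these holds. Then $S(x)$ contains a vector supported on the block with components $\pm\epsilon_j$, and one $D_j$ in the block can be made zero.

In every case, moving along the block gives $|D_j|\le M$ for all its indices. By the Cauchy–Schwarz inequality, $M^2\le4(5+\sum_{j\ge1}\epsilon_j^{-2})\|y\|^2$. From (4.2),
$$
\|d\|^2\le2M^2+y_z^2\le(41+96\cdot2^m/\delta)\|y\|^2 .
$$
The result follows because $2^m/\delta\ge32$. ∎

### 4.2. The projected path

**Lemma 4.2.** *Let $x\in\Gamma$ with $r=R(z)>0$. Suppose that $\|g\|\le2r$ and $|g_j-rw_j|\le r\epsilon_j$ for $1\le j\le m$. Then, for every $\alpha>0$, the point $x(\alpha)=P(x-\alpha g)$ lies in $\Gamma$, and $\Pi_F(g+u(\alpha))=0$ for at most one strip $F$.*

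*Proof.* Let $\hat x$ be the floor point with the same first and last components as $x(\alpha)$. Define $p=g+(\hat x-x)/\alpha$ and $\pi_j=\epsilon_jp_j/r$ for $1\le j\le m$. As $\|x(\alpha)-x\|\le2\alpha r$, the bound (4.4) gives $|\hat\xi_j-\xi_j|\le4\alpha r\epsilon_j$. Hence $|\pi_j-W_j|\le5\epsilon_j^2$. By (4.1),
$$
\pi_j>W_j-6\epsilon_j^2=2W_{j+1}=\sum_{i>j}(W_i+6\epsilon_i^2)\ge\sum_{i>j}|\pi_i|. \tag{4.6}
$$

Choose signs $\sigma_j$ such that $\sigma_j\hat\xi_{j-1}=|\hat\xi_{j-1}|$, and let $D_j=(\xi_j(\alpha)-\hat\xi_j)/\epsilon_j$. Then $D_0=0$, and the feasibility of $x(\alpha)$ gives $D_j\ge\sigma_jD_{j-1}$. Define $\lambda_m=\pi_m$ and $\lambda_j=\pi_j+\sigma_{j+1}\lambda_{j+1}$. Each $\lambda_j$ is positive by (4.6), so
$$
p^T\big(x(\alpha)-\hat x\big)=r\sum_{j=1}^m\pi_jD_j=r\sum_{j=1}^m\lambda_j(D_j-\sigma_jD_{j-1})\ge0 .
$$
As $\alpha p=\hat x-(x-\alpha g)$, the feasible point $\hat x$ is at least as close to $x-\alpha g$ as $x(\alpha)$ is. Therefore $x(\alpha)=\hat x$ and $p=g+u(\alpha)$.

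If $p$ were orthogonal to two different vectors (4.5), a nontrivial combination of the $\pi_j$ with coefficients in $\{0,\pm1\}$ would vanish. This is excluded by (4.6). ∎

From now on, $\bar\alpha\ge8$ is a fixed trial step and $\nu=\sqrt\delta+\rho$. The symbol $O(\nu)$ denotes a scalar, vector or matrix of norm at most $K\nu$, where $K$ depends only on $\bar\alpha$. In particular, $K$ is independent of $m$ and of the point considered.

**Lemma 4.3.** *The following holds if $\nu$ is less than a positive constant that depends only on $\bar\alpha$. Let $x$ lie on a crease, with $r=R(z)>0$ and position $t\ge\frac12$. Suppose that, for some $\gamma\in[0,1]$,*
$$
g_0=\xi_0,\qquad|g_j-rw_j|\le r\epsilon_j\quad(1\le j\le m),\qquad|g_z-\gamma r|\le\nu r. \tag{4.7}
$$

**(a)** *$\|g\|\le2r$. For $0\le\alpha\le\bar\alpha+1$, the path lies in $\Gamma$, with*
$$
R(z(\alpha))=r(1+O(\nu)),\qquad z(\alpha)=z-\alpha r(\gamma+O(\nu)).
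$$
*While the path remains on a crease, its velocity is $-r(\gamma e_z+O(\nu))$.*

**(b)** *$\|v\|^2=r^2(t^2+\gamma^2+O(\nu))$. The least kink step $\hat\alpha$ is at most $3h$. The path lies on the crease with position $t-h$ throughout an interval of positive length that starts at $\hat\alpha$.*

**(c)** *For $|\alpha-\bar\alpha|\le1$, the path lies on the crease with position $-1$.*

*Proof.* From (4.2) and (4.7),
$$
g=r\big(te_0+\gamma e_z+O(\nu)\big). \tag{4.8}
$$
Thus $\|g\|\le2r$, and Lemma 4.2 applies. Moreover, $|R(z(\alpha))-r|\le2\rho\alpha r$, so $R$ stays positive for $\alpha\le\bar\alpha+1$. In this range, the face occupied by the path is a strip or a crease.

For a strip, (4.4) gives $\Pi_F=e_0e_0^T+e_ze_z^T+O(\nu)$. On a crease, $\xi$ is $R(z)$ times a fixed vector of norm at most $\sqrt2$, so $\Pi_F=e_ze_z^T+O(\nu)$. Consequently,
$$
-\Pi_Fg=\begin{cases}-r\big(te_0+\gamma e_z+O(\nu)\big)&\text{for a strip},\\ -r\big(\gamma e_z+O(\nu)\big)&\text{for a crease}.\end{cases} \tag{4.9}
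$$
Part (a) now follows from Lemma 2.1(c).

For part (b), observe that every strip velocity in (4.9) decreases the position. The path therefore cannot start in a strip with positions above $t$. The velocity $d$ for the strip $[t-h,t]$ belongs to $T(x)$ and satisfies $-g^Td=\|d\|^2$. Lemma 2.1(a) gives $\|v\|\ge\|d\|$, which exceeds the speed on a crease. Hence the path starts in the strip $[t-h,t]$, and $v=d$.

The relative interior of this strip is open in $\Gamma$. The path thus keeps the velocity $d$ until it meets the next crease, at
$$
\hat\alpha=\frac{hr}{-d_0+(t-h)\rho d_z}=\frac{h}{t+O(\nu)}\le3h .
$$
Immediately after $\hat\alpha$, the path cannot be in the interior of the same strip, because $d$ points out of it. Nor can it be in the interior of the next strip, because Lemma 2.1(c) would then give $\Pi_F(g+u(\hat\alpha))=0$ for two strips. The path must remain on the crease, and (4.9) shows that $\hat\alpha$ is a kink step.

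For part (c), suppose that $|\alpha-\bar\alpha|\le1$ and that the position of $x(\alpha)$ exceeds $-1$. Then the negative of some vector (4.5) belongs to $T(x(\alpha))$. The vector $p=g+u(\alpha)$ satisfies $-p\in N(x(\alpha))$ and $\|p\|\le4r$. It follows that $p_0\le4r\sqrt{2\delta}$. However, $\alpha\ge7$, so
$$
p_0=\xi_0+\frac{\xi_0(\alpha)-\xi_0}{\alpha}\ge r\Big(\frac12-\frac{2+O(\nu)}{7}\Big).
$$
The two bounds are incompatible for small $\nu$. ∎

## 5. Lower Bounds

Three observations are common to the proofs in this section.

First, multiplying $f$ by $\bar\alpha$ divides every step by $\bar\alpha$. It leaves the path, the conditions (C1)–(C4), $\kappa$ and the inequalities to be proved unchanged. We may therefore use $\bar\alpha$ in place of the unit step in (K1) and (K2), and rescale $f$ at the end.

Second, both $\Omega$ and $f$ will be invariant under the reflection $\xi_0\mapsto-\xi_0$. Lemma 4.3 then applies, with signs reversed, when $t\le-\frac12$.

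Third, before rescaling we will have $L=\frac32$, so that $L\hat\alpha\le\frac92h<1$. On the first segment of the path,
$$
\psi'(\alpha)\le-(1-L\alpha)\|v\|^2. \tag{5.1}
$$
As $\eta_A<\frac12$, the step $\hat\alpha$ satisfies (C1).

### 5.1. A kink-first search attains the upper bound

**Theorem 5.1 (Matching lower bound).** *There are positive constants $c$, $C$, $m_0$ and $\kappa_0$, depending only on $\eta_A$ and $\eta_W$, with the following property. For every integer $m\ge m_0$ and every $\kappa\ge\kappa_0$, there exist*

- *a cone $\Omega\subset\mathbb R^{m+2}$ defined by $2m+2$ linear inequalities, with $c\,2^m\le\chi^2\le C\,2^m$;*
- *a quadratic $f$ whose Hessian has eigenvalues in $[\mu,L]$, with $L/\mu=\kappa$ and $L\ge1$; and*
- *a nonstationary point $x_0\in\Omega$,*

*such that the iteration (1.1) with any kink-first search satisfies*
$$
f(x_k)-f^*\ge c\,\frac{\|v_0\|^2}{2\mu}\exp\Big(-\frac{C}{\kappa\chi^2}\,k\Big)\quad\text{for all }k\ge0. \tag{5.2}
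$$

*Proof.* The iterates will cross a fixed fraction of the strips one at a time, jump to the opposite side of the floor, and repeat. Each cycle reduces $z$ by a fraction $O(1/\kappa)$.

**Choice of constants.** Define $\gamma\in(0,\frac34)$ by $\gamma^2=\eta_A(\frac9{16}+\gamma^2)$. As $\eta_W>\eta_A$, there are numbers $\frac12\le t_{\rm lo}<t_{\rm hi}<\frac34$ and $\bar\alpha\ge8$ such that
$$
\gamma^2<\eta_W(t_{\rm lo}^2+\gamma^2)\qquad\text{and}\qquad\eta_A\big(t_{\rm hi}^2-\tfrac9{16}\big)+\frac1{2\bar\alpha}<0. \tag{5.3}
$$
Choose $m_0\ge4$ so that $h\le t_{\rm hi}-t_{\rm lo}$ for all $m\ge m_0$. Let $\Omega$ be the cone (4.3) with $\rho=2/(\gamma\kappa)$. The argument below requires $\nu$ to be less than a positive constant that depends only on $\eta_A$ and $\eta_W$. Fix $\delta$ and $\kappa_0$ so that this holds for all $\kappa\ge\kappa_0$.

**The objective.** Let
$$
f(\xi,z)=\tfrac12\|\xi+\rho zw\|^2+\tfrac12\gamma\rho z^2 ,
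$$
so that $f^*=0$. The linear map $(\xi,z)\mapsto(\xi+\rho zw,z)$ is $I+O(\nu)$, and $\gamma\rho=2/\kappa$. The eigenvalues of the Hessian therefore lie between $\mu=3/(2\kappa)$ and $L=\frac32$. At a floor point with $r=\rho z>0$, the gradient is
$$
g=\big(\xi+rw,\;\gamma r+\rho\,w^T(\xi+rw)\big).
$$
By (4.2), it satisfies (4.7), and hence (4.8).

**One iteration.** Let $x$ lie on a crease, with $r>0$ and position $t\ge t_{\rm lo}$. By Lemma 4.3, the path is on a crease immediately after $\hat\alpha$ and in a neighborhood of $\bar\alpha$. The crease velocity, and (4.8) applied at the points $x(\hat\alpha)$ and $x(\bar\alpha)$, give
$$
\psi'_+(\hat\alpha)=-r^2(\gamma^2+O(\nu)),\qquad\psi'_+(\bar\alpha)=-r^2(\gamma^2+O(\nu)).
$$
Also, $\psi'_+(0)=-r^2(t^2+\gamma^2+O(\nu))$. The first inequality in (5.3) shows that both steps satisfy (C3). In particular, $\hat\alpha$ is a quasi-Wolfe step.

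By (K1) and (K2), the search takes the *long* step $\bar\alpha$ if $\omega(\bar\alpha)\le0$, and the *short* step $\hat\alpha$ otherwise. The new position is $-1$ in the first case and $t-h$ in the second.

From $x$ to $x(\bar\alpha)$, the first term of $f$ changes by $\frac12r^2(1-t^2+O(\nu))$. The second term changes by
$$
\tfrac12\gamma\big(r+R(z(\bar\alpha))\big)\big(z(\bar\alpha)-z\big)=-\bar\alpha r^2(\gamma^2+O(\nu)).
$$
The definition of $\gamma$ now gives
$$
\frac{\omega(\bar\alpha)}{\bar\alpha r^2}=\eta_A\big(t^2-\tfrac9{16}\big)+\frac{1-t^2}{2\bar\alpha}+O(\nu).
$$
Hence the step is short if $t\ge\frac78$. By the second inequality in (5.3), it is long if $t\le t_{\rm hi}$.

**The sequence of iterates.** Let $x_0$ be the floor point with position $1$ and last component $z_0=1$. A short step occurs only if $|t|>t_{\rm hi}$, and it reduces $|t|$ by $h$. A long step restores $|t|=1$. By induction, every iterate lies on a crease, with $|t|\ge t_{\rm lo}$ and $z_k>0$.

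Each long step is immediately preceded by at least $1/(8h)$ consecutive short steps. At most $8hk$ of the first $k$ steps are therefore long, and
$$
\alpha_0+\dots+\alpha_{k-1}\le3hk+8hk\bar\alpha\le9\bar\alpha hk .
$$
As $\|g\|\le2r$, we have $z_{j+1}\ge(1-2\rho\alpha_j)z_j\ge e^{-4\rho\alpha_j}z_j$. It follows that
$$
f(x_k)\ge\frac{z_k^2}{\kappa}\ge\frac1\kappa\exp(-72\rho\bar\alpha hk).
$$
Also, $\|v_0\|\le2\rho$, so $\|v_0\|^2/(2\mu)\le16/(3\gamma^2\kappa)$. Substituting for $\rho$ and $h$ gives
$$
f(x_k)-f^*\ge\frac{3\gamma^2}{16}\,\frac{\|v_0\|^2}{2\mu}\exp\Big(-\frac{288\,\bar\alpha}{\gamma}\cdot\frac{k}{\kappa\,2^m}\Big). \tag{5.4}
$$
Lemma 4.1 gives $\chi^2\le C\,2^m$, which turns (5.4) into (5.2). Comparing (5.4) with Theorem 3.1(b) as $k\to\infty$ gives $\chi^2\ge c\,2^m$. Finally, $L=\frac32\bar\alpha\ge1$ after rescaling. ∎

For this problem, Theorem 3.1(b) applies to quasi-Armijo steps with $\theta=1-2\eta_A$. Backtracking therefore needs $O(\kappa)$ iterations per digit, while a kink-first search needs $\Theta(\kappa\,2^m)$.

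The same problem shows that the first term in Theorem 3.1(a) has the correct order. Take $\tau^2=c\|v_0\|^2/3$. By (3.6) and (5.2), $\|v_k\|>\tau$ for all $k\le\kappa\chi^2/C$. The same two inequalities at $k=0$ show that $L(f(x_0)-f^*)/\tau^2$ lies between $3\kappa/2$ and $3\kappa/(2c)$.

### 5.2. Steps to the first local minimizer

The steps in Theorem 5.1 are inexact, and the constants depend on $\eta_W$. The next example is independent of the search parameters.

**Theorem 5.2 (Exponential lower bound with exact local steps).** *For every $m\ge4$, there exist a polyhedron in $\mathbb R^{m+2}$ defined by $2m+2$ inequalities, a strictly convex quadratic $f$ with condition number at most $2$, and a nonstationary feasible point $x_0$, all given by rational numbers of $O(m)$ bits, with the following property. If each $\alpha_k$ is the least local minimizer of $\psi_k$, then*
$$
f(x_k)-f^*\ge\tfrac13\big(f(x_0)-f^*\big)\quad\text{for }0\le k\le2^{m-3}.
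$$
*Each of these steps is a strict local minimizer. For all admissible $\eta_A$ and $\eta_W$, it satisfies* (C1) *and* (C4) *and is the step returned by any kink-first search.*

*Proof.* Let $\bar\alpha=8$, and let $\Omega$ be the cylinder (4.3), with $\delta$ a sufficiently small absolute constant. Define
$$
f(\xi,z)=\tfrac12\|\xi+w\|^2+\tfrac12\big(z-\tfrac14\xi_m\big)^2 .
$$
The Hessian has two eigenvalues with product $1$ and sum $\frac{33}{16}$, and the others equal $1$. All of them lie in $[\frac34,\frac32]$. Let $x_0$ be the floor point with position $\frac34$ and $z=0$. Each $\epsilon_j$ is a power of two with exponent $O(m)$, so the data have the stated size.

Let $\zeta=2^{-m}\epsilon_m/4$. On consecutive creases, $\xi_m/4$ alternates between $\zeta$ and $-\zeta$. We show by induction that, for $k\le2^{m-3}$, the iterate $x_k$ lies on the crease with position $\frac34-kh\ge\frac12$ and has $|z_k|<\zeta$.

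At such a point, $g_z=z-\xi_m/4$ is nonzero, has the sign opposite to that of $\xi_m$, and satisfies $|g_z|<2\zeta$. Also, $g_j=\xi_j+w_j$ for $j<m$, and $g_m=\xi_m+w_m-g_z/4$. Hence (4.7) holds with $r=1$ and $\gamma=0$. By Lemma 4.3(b), the point $x^+=x(\hat\alpha)$ lies on the next crease. As $z$ is unconstrained and $\hat\alpha<1$,
$$
z^+=(1-\hat\alpha)z+\hat\alpha\,\xi_m/4\in(-\zeta,\zeta).
$$
The component $\xi_m$ has changed sign, so $g^+=\nabla f(x^+)$ satisfies $g_z^+g_z<0$. Immediately after $\hat\alpha$, the path is on a crease, which is parallel to $e_z$. Therefore
$$
\psi'_+(\hat\alpha)=-g_z^+g_z>0 .
$$
By (5.1), $\psi$ is strictly decreasing on $[0,\hat\alpha]$, and $\psi'_-(\hat\alpha)<0$. Thus $\hat\alpha$ is the least local minimizer, it is strict, and it satisfies (C1) and (C4). This completes the induction.

A floor point with position $t$ and $z=O(\nu)$ has $f=\frac12t^2+O(\nu)$. By Lemma 4.3(a) and (c), each iterate above has
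$$
\psi(\bar\alpha)-\psi(0)\ge\tfrac12-\tfrac9{32}+O(\nu)>0 .
$$
The trial step therefore violates (C1), and (K2) selects $\hat\alpha$.

Finally, $f\ge0$, and the floor point with $t=z=0$ shows that $f^*=O(\nu)$. Hence $f(x_k)-f^*\ge\frac18+O(\nu)$ and $f(x_0)-f^*=\frac9{32}+O(\nu)$. The ratio exceeds $\frac13$ for small $\delta$. ∎

**Remark.** In this example, omit $z$ and add the bounds $\xi_j\le1$ for $1\le j\le m$, which are inactive on the floor. The result is a polytope with at most $3m+2$ facets. By Lemma 4.3, the first projected path travels along the floor from position $\frac34$ to position $-1$, so it has at least $2^{m-1}$ kinks. This disproves the conjecture of Gupta, Mortagy and Pokutta [12] that the number of kinks is polynomial in the number of facets. Closely related exponential paths appear in [9, 16].

## 6. Summary and Conclusions

For the gradient-projection method, the quasi-Wolfe search extends from boxes to all polyhedra. The worst-case number of iterations grows by a factor of order $\chi^2$, where $\chi$ is the corner constant. There is no loss for boxes and standard simplices. In general the factor can be exponential in the number of constraints, and it is attained by the nearest-kink procedure of [8]. Exponentially many iterations can also occur for a condition number of at most two, with every step a strict local minimizer of the search function.

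The loss comes from the derivative conditions (C2)–(C4), since backtracking on (C1) alone has a bound that is independent of $\chi$. At a blunt corner, the projected path slows down briefly although the projected gradient has hardly changed, and a derivative test can then accept a very short step. A worst-case advantage of the quasi-Wolfe search over backtracking therefore requires a restriction on the feasible region or on the choice of trial steps. The corresponding bounds for quasi-Newton directions on general polyhedra are not settled here.
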